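# The Price of Recall and of the Time Horizon in Infinitely Many-Armed Bandits with Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit problem with an unlimited pool of arms. Each arm has a fixed value, drawn from an unknown distribution and revealed by one pull, and regret is measured against the unknown maximal value. Existing bounds require growth conditions on the tail of the distribution, and can lose logarithmic factors when earlier arms cannot be revisited or the horizon is unknown. We determine the cost of these two restrictions for all policies and all distributions. Every policy has a non-retainable version whose regret is at most $e$ times larger, on every distribution at once. Every sequence of fixed-horizon policies can be merged into one anytime non-retainable policy that preserves all of its concave, distribution-dependent regret bounds up to a factor $O(\log\log\log n)$. This triple logarithm is optimal. For bounds that grow with an exponent below one, the loss is a constant. We also find the minimax regret, up to universal constants, for every tail bound that vanishes at zero.

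**Keywords:** Many-armed bandits · Non-retainable arms · Anytime algorithms

## 1 Introduction

An agent faces an infinite pool of arms whose values are independent samples from a common distribution. At each step it either draws a new arm or pulls one whose value it has already seen, and it collects that value. The agent does not know the largest value in the pool, so it cannot observe its own regret. The model has four versions. The horizon may be known or unknown, and the arms may be *retainable* or *non-retainable*, the latter meaning that an arm is lost as soon as the agent leaves it.

This model was introduced by David and Shimkin [7,8], following work on stochastic rewards in [3,6,15]. In [8], an upper bound on the tail function is assumed to be known and to satisfy a growth condition. For retainable arms and a known horizon, the regret bound given there has the optimal order. The anytime bound may be larger by a factor $\ln n$, unless the tail is polynomial. The non-retainable bound needs a second condition and is larger by a power of $\ln n$. The version with both restrictions is not analyzed.

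These results leave open whether the four versions really differ in difficulty. We answer this by reductions that accept an arbitrary policy and preserve its performance on each distribution separately. Whatever prior knowledge or adaptivity the policy has is therefore preserved too.

- Giving up retainable arms costs a factor of at most $e$ (Theorem 1).
- Giving up the horizon as well costs a factor $O(\log\log\log n)$. It costs only a constant for bounds that grow with an exponent below one, so a single policy preserves constant, logarithmic and polynomial rates together (Theorem 2).
- The triple logarithm cannot be improved, even with retainable arms (Theorem 3).
- For every tail bound that vanishes at zero, the minimax regrets of all four versions are given by one formula, up to universal constants (Theorem 4).

More broadly, recall is known to have no value in stationary search with a known distribution [9], and a related result holds for discounted bandits with a known prior [1]. This changes when the distribution must be learned, a setting studied under particular priors in [2,12]. Theorem 1 applies to every prior. The usual way to remove a horizon is the doubling trick, which is related to making contract algorithms interruptible [14]. Geometric restarts preserve polynomial regret bounds but not logarithmic ones [4]. Our reduction instead lets the data set the schedule.

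Section 2 gives the model. Section 3 treats non-retainable arms, and Section 4 contains the anytime reduction and its lower bound. Section 5 derives the minimax regret, and Section 6 concludes.

## 2 Model Formulation and Preliminaries

Arm values are independent with a distribution $F$ on $[0,1]$, and $\mu^*$ is the maximum of its support. Policies may be randomized. A non-retainable policy may remember everything it has observed, but may pull only a new arm or the arm of the preceding step. An *anytime* policy does not receive the horizon as input.

**Definition 1.** *The regret of a policy $\pi$ that collects reward $r(t)$ at time $t$ is*
$$R_n(\pi,F)=E\Big[\sum_{t=1}^n(\mu^*-r(t))\Big].$$

We use the following notation.

- The *gap* $X$ of an arm is $\mu^*$ minus its value, and $c=E[X]$. We assume $c>0$, since otherwise all regrets vanish.
- In a stream of new arms with gaps $X_1,X_2,\dots$, we let $Z(m)=\min_{i\le m}X_i$.
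- The *tail function* is $D_0(\epsilon)=\inf\{x\ge0:P(X\le x)\ge\epsilon\}$. Thus $D_0(\epsilon)\le x$ if and only if $P(X\le x)\ge\epsilon$. Also $D_0(0+)=0$, and $D_0(U)$ has the law of $X$ when $U$ is uniform on $(0,1)$.
- $\Lambda(n)=\ln\ln\ln(n+100)$ and $x\wedge y=\min\{x,y\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

Repeated pulls carry no information. Hence the number $N\le n$ of new arms that $\pi$ draws by time $n$ is a randomized stopping time of the stream. It can be computed without actually making the repeated pulls, and we call such a simulation a *run* of $\pi$. Every repeated pull has gap at least $Z(N)$, so Wald's identity gives
$$R_n(\pi,F)\ \ge\ E\Big[\sum_{i=1}^N X_i+(n-N)Z(N)\Big]\ \ge\ \max\{cE[N],\ nE[Z(N)]\}.\tag{1}$$

## 3 Non-retainable Arms

Here the horizon is known. It is natural to use the best value of one run as an acceptance threshold, as in [8] and in single-sample prophet inequalities [13]. However, the time needed to match that value can have infinite mean. Algorithm 1 keeps restarting $\pi$ while it waits, and lowers the threshold after each unsuccessful run.

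---
**Algorithm 1.** The Descending Runs Algorithm

1. **Input:** A retainable policy $\pi$ and a horizon $n$.
2. Perform independent runs of $\pi$ on new arms. Let $M_k$ be the best value of run $k$.
3. As soon as a run $k\ge2$ draws an arm of value at least $M_{k-1}$, keep that arm until time $n$.
---

**Theorem 1.** *For every $\pi$, $n$ and $F$, the regret of Algorithm 1 is at most $e\,R_n(\pi,F)$.*

In particular, this removes both the logarithmic factor and the additional assumption from [8, Theorem 4]. The constant comes from the classical count of descending sequences [10].

**Proof of Theorem 1:** Generate infinitely many complete runs in advance. Let $N_k$ be the length of run $k$, and let $S_k$ be the quantity inside the first expectation in (1) for that run. The algorithm keeps an arm during run
$$K=\min\{k\ge2:M_k\ge M_{k-1}\},$$
unless time ends earlier. Since $K>k$ requires $M_1>\dots>M_k$, we have $E[K]\le\sum_{k\ge0}1/k!=e$.

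The kept arm has gap at most $\mu^*-M_{K-1}$, and is pulled again at most $n-N_{K-1}$ times. The realized regret is therefore at most $S_1+\dots+S_K$. As $K$ is a stopping time for the sequence of runs, Wald's identity and (1) complete the proof. □

The next example shows that $e$ cannot be replaced by a constant below $4/3$.

**Example 1.** Let $F_0$ give mass $p$ to each of $1/4$ and $1/2$, and let $F_1$ give mass $p$ to each of $1/2$ and $1$. Both put the remaining mass at $0$. Let $\pi$ draw until it has seen $1$, or both $1/4$ and $1/2$, and then use the best arm. Its regret is at most $3/(4p)$ on $F_0$ and $1/p$ on $F_1$.

Consider non-retainable policies whose regret on both distributions stays bounded as $n\to\infty$. Let $\nu$ be the index of the first arm that is pulled $\lceil\sqrt n\rceil$ times, and fix $K$. For large $n$, at least $\nu\wedge K$ arms are drawn.

Under $F_0$, the probability that $\nu\le K$ and arm $\nu$ has value below $1/2$ tends to zero. So does the probability that $\nu\le K$ and no $1/4$ occurs among the first $\nu$ arms, because it equals the $F_1$-probability that $\nu\le K$ and no $1$ occurs among them. The first $1/2$ that follows a $1/4$ has expected index $2/p$. Letting $K\to\infty$ and using (1), the limit inferior of the regret on $F_0$ is at least $(\frac12-\frac{3p}4)\frac2p$. The ratio of this to $3/(4p)$ tends to $4/3$ as $p\to0$.

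## 4 Anytime Algorithm

Let $\Pi=(\pi_k)_{k\ge1}$ be any sequence of retainable policies, where $\pi_k$ is designed for horizon $k$.

**Definition 2.** *A regret bound for $(\Pi,F)$ is a non-decreasing function $\varphi:[1,\infty)\to[1,\infty)$ such that $\varphi(t)/t$ is non-increasing and $R_k(\pi_k,F)\le\varphi(k)$ for all $k$. It has exponent $a\in[0,1)$ if $\varphi(t)/t^a$ is non-increasing.*

Every non-decreasing concave function $\varphi\ge1$ has the required shape. For $A\ge1$, $B,\delta\ge0$ and $0\le\gamma<1$, the function $A+Bt^\gamma\ln^\delta(et)$ is within a factor depending only on $\gamma,\delta$ of one with an exponent below one.

**Theorem 2.** *For every $\Pi$ there are anytime non-retainable policies $\sigma$ and $\sigma'$, depending only on $\Pi$, such that the following hold for every $F$, every regret bound $\varphi$ for $(\Pi,F)$, and every $n$.*

*(i)* $R_n(\sigma,F)\lesssim\varphi(n)\Lambda(n)$.

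*(ii) If $\varphi$ has exponent $a$, then* $R_n(\sigma',F)\lesssim\varphi(n)/(1-a)$.

Neither policy knows $\varphi$ or $a$, and both of these may depend on $F$ in any way. The next theorem shows that part (i) is tight.

**Theorem 3.** *For arbitrarily large $\bar n$ there is a sequence $\Pi$ with the following property. For every anytime policy $\sigma$, even a retainable one, there are a distribution $F$, a regret bound $\varphi$ for $(\Pi,F)$ and a time $n\le\bar n$ such that*
$$R_n(\sigma,F)\gtrsim\varphi(n)\Lambda(\bar n).$$

The proof of Theorem 2 has two stages. We first turn $\Pi$ into a statistic that indicates until what time the best arm of a sample is good enough. We then turn any such statistic into a policy.

### 4.1 Certificates

**Definition 3.** *A certificate is a sequence $0\le H(1)\le H(2)\le\dots\le\infty$, where $H(m)$ is a function of the first $m$ values of a stream and an independent random seed. It is $\Phi$-valid for $(F,n)$ if*
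$$P(H(m)<n)\le\frac{\Phi}{cm}\qquad(m\ge1),\tag{2}$$
$$P\big(\exists m:\ H(m)\ge t,\ Z(m)>x\big)\le\frac{\Phi}{tx}\qquad(0<t\le n,\ x>0).\tag{3}$$

**Proposition 1.** *Given a certificate $H$, Algorithm 2 below is anytime and non-retainable. Its regret at time $n$ is $\lesssim\Phi$ whenever $\Phi\ge1$ and $H$ is $\Phi$-valid for $(F,n)$.*

We prove this in Section 4.2, after deriving its consequences.

**Corollary 1.** *For every anytime retainable policy $\pi$ there is an anytime non-retainable policy $\sigma$ with $R_n(\sigma,F)\lesssim1+R_n(\pi,F)$ for all $F$ and $n$.*

**Proof:** Let $H(m)$ be the number of steps that $\pi$ makes before drawing arm $m+1$. If $H(m)<n$, then $\pi$ draws more than $m$ arms by time $n$. On the event in (3), its realized regret by time $n$ is at least $tx$. By (1) and Markov's inequality, $H$ is $R_n(\pi,F)$-valid. □

**Proof of Theorem 2:** We begin with (ii). Run all the policies $\pi_{2^j}$, $j\ge0$, on the same stream. Let $N^{(j)}$ be their sample sizes, and put
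$$H(m)=\sup\{2^j:N^{(j)}\le m\},$$
with $\sup\emptyset=0$. Applying (1) with $j=\lceil\log_2n\rceil$ gives (2) with $\Phi=2\varphi(n)$.

For $1\le t\le n$, the event in (3) implies $Z(N^{(j)})>x$ for some $2^j\ge t$. By (1), its probability is at most
$$\sum_{2^j\ge t}\frac{\varphi(2^j)}{2^jx}\le\frac{\varphi(n)}{(1-2^{a-1})\,tx}.$$
For $t<1$ the event is the same as for $t=1$. Proposition 1 now gives (ii).

For (i) this series may diverge. We therefore combine repetition with the dyadic construction of two-hop spanners of a line (see [5]). For $j\ge1$, let
$$k_j=1+\lceil2\log_2(2+\log_2j)\rceil .$$
If $j_r\ge2^r$ for each $r\ge0$ and $0\le y\le1/2$, then
$$\sum_r y^{k_{j_r}}\le y\sum_r(2+r)^{-2}\le y.\tag{4}$$
For each $j$ separately, deal the stream cyclically to $2k_j$ independent runs of $\pi_{2^j}$. Call $j$ *ready at $m$* if at least $k_j$ of these runs finish within the first $m$ arms of the stream. For $J\ge1$, let $\mathcal A(J)=\{2^r\lfloor J/2^r\rfloor:1\le 2^r\le J\}$, and put
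$$H(m)=\sup\{2^J:\text{every }j\in\mathcal A(J)\text{ is ready at }m\}.$$
We will use the fact that, among $2k$ independent events of probability at most $q$, at least $k$ occur with probability at most $(4q)^k$.

To check (2), let $J=\max\{1,\lceil\log_2n\rceil\}$. For $j\le J$, a given run is unfinished with probability at most $4k_J\varphi(n)/(cm)$, by (1). So $j$ fails to be ready with probability at most $y^{k_j}$, where $y=16k_J\varphi(n)/(cm)$. By (4), $P(H(m)<n)\le2y$, a bound that is trivial when $y>1/2$. Note that $k_J\lesssim\Lambda(n)$.

To check (3), let now $J=\max\{1,\lceil\log_2t\rceil\}$. If $H(m)\ge t$, then all of $\mathcal A(J')$ is ready for some $J'\ge J$. Take the largest $r$ such that $[J,J']$ contains a multiple of $2^r$. This multiple is unique, so it belongs to $\mathcal A(J')$ and equals $j_r=2^r\lceil J/2^r\rceil$.

If also $Z(m)>x$, then $k_{j_r}$ of the runs for $j_r$ end with best gap above $x$. Each run does so with probability at most
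$$\frac{\varphi(2^{j_r})}{2^{j_r}x}\le\frac{\varphi(2^J)}{2^Jx}\le\frac{2\varphi(n)}{tx}.$$
Summing over $r$ by (4), with $y=8\varphi(n)/(tx)$, again bounds the probability by $2y$. Thus $H$ is $\Phi$-valid for some $1\le\Phi\lesssim\varphi(n)\Lambda(n)$, and Proposition 1 applies. □

### 4.2 From a Certificate to a Policy

A first attempt is to double the sample whenever the certified time is reached. Each stage then loses $O(\Phi)$, but there may be many stages. To prevent these losses from adding up, Algorithm 2 repeats its earlier stages on fresh arms and estimates what they would lose against the values now known. It exploits only when these estimates are at most the observed cost of its current exploration.

A *panel* consists of nine independent streams, each with its own copy of $H$. At *level* $i\ge1$, each stream contains $2^i$ arms. Let $T_i$ be the median of the nine numbers $H(2^i)$, and let $\theta_i$ be the second largest of the $9\cdot2^i$ values, counted with multiplicity. Both are non-decreasing in $i$. Put $q_d=\lceil2^{d/2}\rceil$.

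---
**Algorithm 2.** The Self-Auditing Algorithm

**Input:** A certificate $H$. For $i=1,2,\dots$:

1. Extend the main panel to level $i$, and compute $T_i$ and $\theta_i$.
2. Draw $2^i$ new arms. Let $\Gamma_i$ be the sum of $\theta_i-v$ over their values $v$.
3. For each $1\le k<i$, draw $q_{i-k}$ new panels up to level $k$, with statistics $(T_k',\theta_k')$. Let $A_{i,k}(t)$ be the average of $(T_k'\wedge t)(\theta_i-\theta_k')^+$ over these panels. Level $i$ *approves* $t$ if $A_{i,k}(t)\le\Gamma_i$ for all $k<i$.
4. Draw new arms until one has value at least $\theta_i$.
5. Keep pulling this arm as long as the current time $t$ is at most $T_i$ and is approved.
---

A level that approves $t$ also approves every smaller time.

For the analysis, fix $F$, $n$ and $\Phi\ge1$ for which $H$ is valid. Generate the samples of all levels in advance, so that the variables below are defined whether or not a level is reached. Write
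$$Y_i=\mu^*-\theta_i,\qquad\tau_i=T_i\wedge n,\qquad W_i=\tau_iY_i,\qquad\gamma_i=c2^i/\Phi .$$
Step 5 of level $i$ contributes at most $W_i$ to the regret.

Represent all gaps as $D_0$ of independent uniform variables. Then $Y_i=D_0(U_i)$, where $U_i$ is the second smallest of $9\cdot2^i$ uniform variables. A union bound and Markov's inequality give
$$P(U_i\le u)\lesssim(2^iu)^2,\qquad P(U_i>u)\lesssim(2^iu)^{-1}.\tag{5}$$
Hence, with $x_g=D_0(2^{-g})$,
$$P(Y_i<x_g)\lesssim2^{i-g},\qquad P(Y_i>x_g)\lesssim2^{g-i}.\tag{6}$$

**Lemma 1.** *For $0<t\le n$ and $x,w>0$:*

*(a)* $P(T_i<n)\lesssim\gamma_i^{-5}$.

*(b)* $P(\exists i:T_i\ge t,\ Y_i>x)\lesssim(\Phi/(tx))^4$.

*(c)* $P(W_i>w)\lesssim(\Phi/w)^3$. *Consequently, $\|W_i1_B\|_2\lesssim\Phi P(B)^{1/6}$ for every event $B$.*

**Proof:** In (a), five streams have $H(2^i)<n$, and (2) applies. In (b), five streams have $H(2^i)\ge t$, while at most one stream contains a gap of at most $x$. So the event in (3) occurs in four streams.

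For (c), suppose that $W_i>w$. Some stream has $H(2^i)=T_i$, and four others have $H(2^i)\ge T_i$. Three of these four have $Z(2^i)\ge Y_i>w/\tau_i$. Fix a choice of the first stream and of these three. Condition on the first, and apply (3) to the other three, with $t$ equal to the first stream's $H(2^i)\wedge n$ and $x=w/t$. This gives probability at most $(\Phi/w)^3$, and there are boundedly many choices. The last claim follows by integrating $2w\min\{P(B),P(W_i>w)\}$ over $w$. □

Let $\mathcal E_i$ be the event that level $i$ starts by time $n$.

**Lemma 2.** *We have $P(\mathcal E_i)\lesssim\gamma_i^{-4}$. The expected regret of Steps 1–4 up to time $n$ is $\lesssim\Phi$.*

**Proof:** For the first claim, we may assume that $\gamma_i$ exceeds a large universal constant. Then $i\ge3$, since $\gamma_i\le2^i$. We may also assume $n\ge2^{i-1}$, since otherwise $\mathcal E_i$ is empty. By Lemma 1, the event
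$$G=\{T_{i-2}\ge n,\ Y_{i-2}\le c/4\}$$
fails with probability $\lesssim\gamma_i^{-4}$. On $G\cap\mathcal E_i$, neither level $i-2$ nor level $i-1$ approves $n$.

Condition on a main panel in $G$, and let $j\in\{i-2,i-1\}$. The variable $\Gamma_j$ is a sum of $2^j$ fresh gaps, minus $2^jY_j$. By Chernoff's bound, $\Gamma_j\ge c2^j/4$ except with probability at most $e^{-c2^j/8}\le e^{-\gamma_j/8}$.

Also, $A_{j,k}(n)$ is at most an average of $q_{j-k}$ independent copies of $W_k$. By Lemma 1(c) and Chebyshev's inequality, it exceeds $c2^j/4$ with probability $\lesssim\gamma_j^{-2}/q_{j-k}$. Summing over $k$, level $j$ fails to approve $n$ with probability $\lesssim\gamma_i^{-2}$. The two levels are conditionally independent, which proves the first claim.

Steps 1–3 of level $i$ draw $\lesssim2^i$ arms. Step 4 draws at most $1/U_i$ arms in conditional expectation, and by (5),
$$E[1_{\mathcal E_i}/U_i]\lesssim\int_0^\infty\min\{P(\mathcal E_i),4^i/z^2\}\,dz\lesssim2^i\sqrt{P(\mathcal E_i)} .$$
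Each new arm costs $c$ in expectation, so the total is $\lesssim\Phi\sum_i\min\{\gamma_i,\gamma_i^{-1}\}\lesssim\Phi$. □

It remains to bound Step 5. We group the levels into blocks over which the typical gap is nearly constant. Let $g_1=1$, and let $g_{b+1}$ be the least $g>g_b$ with $x_g\le x_{g_b}/2$. This exists because $x_g\to0$. *Block $b$* consists of the levels $g_b,\dots,l_b$, where $l_b=g_{b+1}-1$. Put
$$y_b=x_{g_b},\qquad\eta_b=\gamma_{l_b},\qquad\delta_b=\max_{g_b\le i\le l_b}E[W_i]/\Phi .$$
Then $y_{b+1}\le y_b/2$, $\eta_{b+1}\ge2\eta_b$ and $\delta_b\lesssim1$. Let $L_b$ be the realized regret of Step 5 in block $b$, up to time $n$.

**Lemma 3.** *We have $\|L_b\|_2\lesssim\Phi$ and $E[L_b]\lesssim\Phi\sqrt{\delta_b}$.*

**Proof:** If $y_b=0$, the block has one level and $L_b\le W_{g_b}$, so both claims hold. Otherwise write $y=y_b$ and $l=l_b$, and note that $x_l>y/2$. Let
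$$B_i=\{Y_i\notin(y/2,y]\},\qquad\bar\tau=\max\{\tau_i:i\le l,\ Y_i>y/2\},$$
with $\max\emptyset=0$. Then
$$L_b\le y\bar\tau+\sum_{i=g_b}^{l}W_i1_{B_i}.$$
By (6), $P(B_i)\lesssim2^{g_b-i}+2^{i-l}$. Lemma 1(c) then shows that the sum has $L^2$ norm $\lesssim\Phi$. Its mean is $\lesssim\Phi\sqrt{\delta_b}$, because
$$E[W_i1_{B_i}]\le\big(E[W_i]\,\|W_i1_{B_i}\|_2\big)^{1/2}\lesssim\Phi\sqrt{\delta_b}\,P(B_i)^{1/12}.$$

Lemma 1(b) gives $P(y\bar\tau\ge w)\lesssim(\Phi/w)^4$, so $\|y\bar\tau\|_2\lesssim\Phi$. To bound the mean, fix $t\in(0,n]$ and let $I$ be the first level with $T_I\ge t$. Then $\bar\tau\ge t$ if and only if $I\le l$ and $Y_I>y/2$.

Since $x_l>y/2$, we have $P(X\le y/2)<2^{-l}$. Given the panel up to level $I\le l$, all its further arms up to level $l$ therefore have gap above $y/2$ with probability at least $(1-2^{-l})^{9\cdot2^l}\ge4^{-9}$. Hence
$$P(\bar\tau\ge t)\le4^9P(\tau_l\ge t,\ Y_l>y/2).$$
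Integrating over $t$ gives $E[y\bar\tau]\lesssim E[W_l]\le\Phi\delta_b\lesssim\Phi\sqrt{\delta_b}$. □

The next lemma captures the effect of Step 3. A block whose levels would be costly suppresses exploitation in later blocks, until exploration becomes comparably costly.

**Lemma 4.** *Let $u\ge1$ be an integer, and let $b'\le b-3u$ satisfy $\delta_{b'}>0$. Then*
$$E[L_b]\lesssim\Phi\Big(\frac{2^{-u/2}}{\delta_{b'}}+\sqrt{\frac{\eta_b}{\delta_{b'}}}\Big).$$

**Proof:** Write $\delta=\delta_{b'}$ and $\varepsilon=2^{-u/2}$. By Lemma 3, we may assume that $\delta/\varepsilon$ exceeds a large universal constant. Choose a level $k$ in block $b'$ with $E[W_k]=\delta\Phi$, and put
$$y'=y_{b-2u},\qquad y''=y_{b-u},\qquad t_0=n\wedge\frac{\Phi}{\varepsilon y'},$$
where $t_0=n$ if $y'=0$. Since $y''\le\varepsilon^2y'$, we have $t_0y''\le\varepsilon\Phi$.

We first show that level $k$ incurs most of its expected loss by time $t_0$. If $\tau_k>t_0$, then $Y_k<y'$ or $W_k>\Phi/\varepsilon$. As $g_{b-2u}\ge k+u$, (6) and Lemma 1(c) give $P(\tau_k>t_0)\lesssim\varepsilon^2$. Let $\widetilde W=(T_k\wedge t_0)Y_k$. By Cauchy–Schwarz, $E[W_k-\widetilde W]\lesssim\varepsilon\Phi$, so
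$$E[\widetilde W]\ge\tfrac34\delta\Phi,\qquad E[\widetilde W^2]\lesssim\Phi^2.$$

Let $G=\{Y_{g_b}\le y''\}$. By (6), $P(G^c)\lesssim\varepsilon^2$. For a level $i$ in block $b$, let $\overline W_i$ be the average of $\widetilde W$ over the $q_{i-k}$ panels that define $A_{i,k}$. On $G$,
$$A_{i,k}(t_0)\ge\overline W_i-t_0y''\ge\overline W_i-\delta\Phi/4 .$$
So on $G$, level $i$ can approve $t_0$ only if $\overline W_i\le\delta\Phi/2$ or $\Gamma_i\ge\delta\Phi/4$.

The first event has probability $\lesssim1/(\delta^2q_{i-k})$, by Chebyshev's inequality. The second has probability $\lesssim\gamma_i/\delta$, because $\Gamma_i$ is at most a sum of $2^i$ fresh gaps. We sum over the block, using $i-k\ge3u$. The probability that $G$ fails, or that some level of block $b$ approves $t_0$, is then
$$\lesssim\varepsilon^2+\varepsilon^3/\delta^2+\eta_b/\delta .$$
Outside this event, all pulls counted in $L_b$ occur before time $t_0$, so $L_b\le t_0y''\le\varepsilon\Phi$. On this event we use Cauchy–Schwarz and $\|L_b\|_2\lesssim\Phi$. The claim follows because $\delta\lesssim1$. □

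**Proof of Proposition 1:** By Lemma 2, it suffices to show that $\sum_bE[L_b]\lesssim\Phi$. There are three kinds of blocks.

*Blocks with $\eta_b>1$.* The first of them, $b^*$, contributes $\lesssim\Phi$ by Lemma 3. For $b>b^*$ we have $\gamma_{g_b}\ge2^{b-b^*}$, and $L_b$ vanishes outside $\mathcal E_{g_b}$. Lemmas 2 and 3 and Cauchy–Schwarz give $E[L_b]\lesssim\Phi4^{-(b-b^*)}$.

*Blocks with $\eta_b\le1$ and $\delta_b\le\sqrt{\eta_b}$.* By Lemma 3, these contribute $\lesssim\Phi\sum_{\eta_b\le1}\eta_b^{1/4}\lesssim\Phi$.

*Blocks with $\eta_b\le1$ and $\delta_b>\sqrt{\eta_b}$.* Group these by the integer $j$ for which $2^{-j-1}<\delta_b\le2^{-j}$. This integer is bounded below by a universal constant. Let $b'$ be the first block of group $j$, and let $b=b'+s$ be in the same group. Then $\delta_{b'}\ge\delta_b/2\ge\sqrt{\eta_b}/2$. Apply Lemma 3 and, when $s\ge3$, Lemma 4 with $u=\lfloor s/3\rfloor$. This gives
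$$\frac{E[L_b]}{\Phi}\lesssim\min\{2^{-j/2},\,2^{j-s/6}\}+\eta_b^{1/4}\le2^{-j/8-s/24}+\eta_b^{1/4}.$$
The first term is summable over $j$ and $s$, and the second over $b$. □

### 4.3 Lower Bound

In the construction, the arm values carry information about a large integer $J$, which determines when further search becomes worthwhile. A policy that knows its horizon only has to compare $J$ with one given number. It can do so by locating the first differing digit, in the spirit of randomized protocols for the greater-than function [11]. An anytime policy has to identify $J$, which is a coupon collector's problem on the digits.

**Proof of Theorem 3:** *The distributions.* Let $\ell$ be a large integer, and put
$$\lambda=\lceil\ln\ell\rceil,\quad m=\ell\lambda,\quad p=\frac1{10m},\quad Q=\ell\lambda^m,\quad n_j=2\ell\lambda^{2j},\quad\Delta_j=\frac{\ell}{n_j}.$$
Let $\bar n=n_{Q^\ell}$. Then $\ln\ln\bar n\lesssim\ell^3$, so $\Lambda(\bar n)\lesssim\lambda$.

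For an integer $0\le J<Q^\ell$, let $J_1,\dots,J_\ell$ be its digits in base $Q$, most significant first. Under $F_J$, an arm has value $1/2+\Delta_J$ with probability $p$, and value $1/2$ with probability $1/2-p$. With probability $1/2$ it carries a *message*
$$(s,J_s,S_1,\dots,S_\ell).$$
Here $s$ is uniform on $\{1,\dots,\ell\}$. Each $S_r\subseteq\{0,\dots,Q-1\}$ contains $J_r$, and contains each other digit with probability $1/\lambda$. All these choices are independent. Messages are encoded as values in $[0,1/4]$ by an injective map that does not depend on $J$. In particular, $c\ge1/8$.

*The fixed-horizon policies.* Given $k$, let $j\ge0$ be the least integer with $k\le\lambda n_j$. The policy $\pi_k$ first tests whether $j>J$.

- If $j\ge Q^\ell$, it answers yes.
- Otherwise it waits for a message, and finds the first $r$ for which the digit $j_r$ is not in $S_r$. If there is none, it answers no.
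- If there is such an $r$, it waits for a message with $s=r$, and answers yes exactly when $j_r>J_r$.

The test takes at most $2\ell+2$ draws on average. It can err only if $j_r\in S_r$ at the first position where $j$ and $J$ differ, which has probability at most $1/\lambda$. After the answer no, $\pi_k$ keeps the next arm of value at least $1/2$. After the answer yes, it keeps the next arm of value above $1/2$.

Note that $j\le J$ exactly when $k\Delta_J\le m$. In that case the regret is at most $2\ell+4+1/(p\lambda)+k\Delta_J$. Otherwise it is at most $2\ell+4+1/p+k\Delta_J/\lambda$. So the concave function
$$\varphi_J(t)=16\ell+10\min\{t\Delta_J,m\}+t\Delta_J/\lambda$$
is a regret bound for $(\Pi,F_J)$. It satisfies $\varphi_J(n_J)\le27\ell$ and $\varphi_J(n_{J+1})\le27m$.

*A good anytime policy identifies $J$.* Suppose that $R_n(\sigma,F_J)\le\lambda\varphi_J(n)/2700$ for every $J$ and both $n\in\{n_J,n_{J+1}\}$. Let $\zeta\le\infty$ be the time at which $\sigma$ draws arm $m+1$. It is a function of the first $m$ values of the stream and the random seed. Let $B$ be the event that none of these values exceeds $1/2$, so that $P(B)\ge0.9$.

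The regret at time $n_J$ is at most $m/100$, so (1) gives $P(\zeta\le n_J)\le0.08$. On $B\cap\{\zeta>n_{J+1}\}$, the realized regret at time $n_{J+1}$ is at least $n_{J+1}\Delta_J=m\lambda$. This event therefore has probability at most $0.01$. Thus, for every $J$,
$$P\big(B\cap\{n_J<\zeta\le n_{J+1}\}\big)\ge0.81.\tag{7}$$

*Identification is impossible.* Let $J$ be uniform, and condition on $B$. Which of the $m$ arms carry messages, and their indices $s$, are independent of $J$. For large $\ell$, each index is missing with probability
$$\Big(1-\frac1{2\ell(1-p)}\Big)^m\ge\ell^{-2/3}.$$
These events are pairwise negatively correlated. By Chebyshev's inequality, some index is missing with probability at least $1-\ell^{-1/3}$.

Let $r$ be the first missing index. Given the $m$ values, $J_r$ is uniform on the intersection $\mathcal I$ of the observed sets $S_r$, since all digits in $\mathcal I$ have the same likelihood. Given only the indices, $|\mathcal I|-1$ is binomial with $Q-1$ trials and success probability at least $\lambda^{-m}$. Hence the conditional mean of $1/|\mathcal I|$ is at most $\lambda^m/Q=1/\ell$.

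So, given $B$, no function of the $m$ values and the seed equals $J$ with probability above $\ell^{-1/3}+1/\ell$. For large $\ell$ this contradicts (7). Therefore $R_n(\sigma,F_J)>\lambda\varphi_J(n)/2700$ for some $J$ and some $n\le\bar n$. □

## 5 Optimal Regret for a General Tail Bound

We now return to the setting of [8], in which an upper bound on the tail function is known, and drop all growth conditions. Let $D:(0,1]\to[0,1]$ be non-decreasing, with $D(0+)=0$ and $c_D=\int_0^1D(\epsilon)\,d\epsilon>0$. Let $\mathcal F(D)$ be the set of distributions with $D_0\le D$. Define
$$d(h)=D(1-e^{-h}),\qquad\Psi(n)=\sup_{h>0}\ \frac{c_D}{h}\ln\Big(1+\frac{nh\,d(h)}{c_D}\Big).$$

**Theorem 4.** *Every policy, even a retainable one that knows $n$, satisfies*
$$\sup_{F\in\mathcal F(D)}R_n(\pi,F)\ge\Psi(n)/4 .$$
*There is an anytime non-retainable policy with regret at most $24e\,\Psi(n)$ for all $n$ and all $F\in\mathcal F(D)$.*

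**Example 2.** For $D(\epsilon)=\epsilon^{1/\beta}$ we recover the known order $n^{\beta/(1+\beta)}$. For $D(\epsilon)=e^{-1/\epsilon}$, which violates the growth condition of [8], we obtain $\ln^2n$. That order was derived as a lower bound in [8] by optimizing over a fixed sample size. Theorem 4 shows that it is the minimax order over $\mathcal F(D)$ among all policies.

**Proof of Theorem 4:** Suppose that $\pi$ has regret at most $R$ on $\mathcal F(D)$. Let $F_0$ be the law of $(1-D(U))/2$, with $U$ uniform. It belongs to $\mathcal F(D)$ and has mean gap $c_D/2$. By (1), $E_{F_0}[N]\le2R/c_D$.

Fix $h$ with $d(h)>0$, and put $\epsilon=1-e^{-h}$. Under $F_1$, let the value be $(1+D(\epsilon))/2$ with probability $\epsilon$, and a sample from $F_0$ otherwise. The tail function of $F_1$ vanishes on $(0,\epsilon]$. For $u>\epsilon$, the gap is at most $D(u)$ with probability at least $\epsilon+(1-\epsilon)u\ge u$. Hence $F_1\in\mathcal F(D)$.

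Under $F_1$, the policy never sees the top value with probability $E_{F_0}[e^{-hN}]$. By Jensen's inequality this is at least $e^{-y}$, where $y=2hR/c_D$. Thus $R\ge nd(h)e^{-y}/2$, which gives
$$1+\frac{nh\,d(h)}{c_D}\le1+ye^y\le e^{2y}.$$
Taking logarithms and the supremum over $h$ yields $\Psi(n)\le4R$.

For the upper bound, let $\nu=\Psi(n)/c_D$. The definition of $\Psi$ gives
$$d(h)\le\frac{c_D(e^{\nu h}-1)}{nh}\le\frac{\Psi(n)}ne^{\nu h}.$$
So for every integer $N>\nu$ and every $F\in\mathcal F(D)$,
$$E[Z(N)]\le\int_0^\infty d(h)Ne^{-Nh}\,dh\le\frac{\Psi(n)}n\cdot\frac N{N-\nu}.$$
For $N=1$ the integral equals $c_D$, which rules out $\nu<1/2$. Hence $N=\lceil2\nu\rceil\le4\nu$. Drawing $N$ arms and then using the best, as in [8], has regret at most $c_DN+2\Psi(n)\le6\Psi(n)$. Theorem 1 turns this into a non-retainable policy with regret at most $6e\Psi(n)$.

Finally, $\Psi$ is known, non-decreasing and unbounded. For $k=0,1,\dots$, let $n_k$ be the largest integer with $\Psi(n_k)\le2^k\Psi(1)$. Run the policies for horizons $n_0,n_1,\dots$ in succession. If $k$ is the least index with $n_k\ge n$, then $\Psi(n)\ge2^{k-1}\Psi(1)$. The regret at time $n$ is therefore at most $6e\,2^{k+1}\Psi(1)\le24e\Psi(n)$. □

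## 6 Conclusion and Discussion

With deterministic rewards, the ability to return to earlier arms is worth only a constant factor, whatever the agent knows about the distribution. Knowledge of the horizon is worth a constant factor for minimax regret under a tail bound, and for distribution-dependent bounds with an exponent below one. For general concave bounds it is worth a factor of order exactly $\log\log\log n$ in the worst case. New algorithms for this model can therefore be designed for retainable arms and a known horizon, and then transferred to the other three versions.

The best constant in Theorem 1 lies between $4/3$ and $e$, and we have not determined it. Theorem 2 concerns regret only: its constants are large, and its certificates consult infinitely many fixed-horizon policies, so we make no claim of computational efficiency. All the reductions use the fact that repeated pulls carry no information, and it remains open how far they extend to stochastic rewards.
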